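\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\PtG}{\mathrm{PtG}}
\newcommand{\GtP}{\mathrm{GtP}}

\title{Existence and Nonexistence of Equilibria in a Coupled\\
Hydrogen and Electricity Market: A Potential Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Cournot--Nash model of a coupled hydrogen and electricity market
in the preprint arXiv:2410.20534. The existence proof given there relies on the
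feasible set being bounded in $H^1$. This does not follow from the stated
assumptions, and we exhibit a feasible instance with no equilibrium. For feasible
instances with bounded coefficients, we give a short proof that an equilibrium
exists whenever the feasible set is bounded in $H^1$. Without that bound, the same
proof yields an equilibrium on the $L^2$ closure of the feasible set, and $H^1$
equilibria up to any positive tolerance. The proof maximizes one concave function.
It needs neither a fixed-point theorem nor an existence theory for the gas
equations.
\end{abstract}

\section{Introduction}

Surplus renewable power can be turned into hydrogen, held in a pipeline, and later
sold or turned back into power. Firms that share the pipeline and the grid then
compete on prices and also restrict each other's options. Dvurechensky,
Geiersbach, Hinterm\"uller, Kannan, Kater, and Z\"ottl \cite{DGHKKZ} describe this
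situation by a generalized Nash equilibrium problem (GNEP). Its decisions are
$H^1$ functions of time, and its shared constraints include a system of partial
differential equations (PDEs) on the pipe network. Their main result is that an
equilibrium exists if the joint feasible set $\F$ is nonempty. They construct the
solution operator of the PDE by a Galerkin theorem, argue that $\F$ is weakly
compact and that the Nikaido--Isoda function is weakly lower semicontinuous, and
apply the general existence theorem \cite[Theorem~2.3]{KKSW}.

In this contribution, we give a shorter proof and correct the statement. The
correction is necessary because \cite[Lemma~3.4]{DGHKKZ} infers a bound in $H^1$
from pointwise bounds. \emph{As stated, the existence result is false}: for every
number of firms, there is a feasible instance without an equilibrium
(Proposition~\ref{prop:counter}). We therefore cannot prove it in that form. For
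nonempty $\F$ and bounded coefficients, Theorem~\ref{thm:main} proves the
following.
\begin{itemize}
\item If $\F$ is bounded in $H^1$, which is the property asserted and used in
\cite{DGHKKZ}, the full conclusion holds: there is an equilibrium in $H^1$.
\item With no further hypothesis, there is an equilibrium on the $L^2$ closure of
$\F$, and it is a limit of approximate equilibria of the $H^1$ game.
\end{itemize}
Two observations make the proof short. The game has a concave potential, so an
equilibrium is found by maximization. Moreover, the operational limits already
bound the gas state, so one energy inequality is all we need from the PDE. All
statements about \cite{DGHKKZ} refer to the preprint. We have not compared it with
the journal version \cite{DGHKKZ26}.

The potential itself is classical. It was observed by Slade \cite{Slade}, among
others, that a Cournot oligopoly with affine demand maximizes a single function.
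The general theory is due to Monderer and Shapley \cite{MS}; see \cite{FPS} for
shared constraints. In finite dimensions, potentials are used for
network-constrained markets in \cite{CFMV}, and a joint hydrogen and electricity
Cournot model is solved by a convex reformulation in \cite{HCV}. Among works with
PDE constraints, the closest is that of Grimm et al.\ \cite{Grimm}, who establish
a variational equilibrium for a gas market and identify an equivalent optimization
problem for symmetric firms. Bongarti and Hinterm\"uller \cite{BH} treat more
general convex games with hyperbolic dynamics by set-valued methods, assuming
bounded strategy sets. Our contribution is the direct argument for the model of
\cite{DGHKKZ}, with firms that need not be symmetric, and the counterexample.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:existence} contains
the existence proof and the counterexample, and Section~\ref{sec:conclusion}
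concludes. The appendix shows in what sense points of the $L^2$ closure satisfy
the constraints.

\section{Equilibrium model}\label{sec:model}

This section restates the model of \cite{DGHKKZ} for $N\ge1$ agents and a time
horizon $T>0$.

\subsection{Network topology}

The grid $(\cV^E,\cE^E)$ and the gas network $(\cV^H,\cE^H)$ are finite directed
graphs, each connected and without cycles. Every common node is either a
power-to-gas station ($\cV^{\PtG}$) or a gas-to-power station ($\cV^{\GtP}$).
Sales take place at separate nodes $\cV^s$. The generation nodes $\cV^g$ consist
of $\cV^{\GtP}$ and the renewable plants. The boundary nodes of the gas network
are $\cV^H_\partial=\cV^{\PtG}\cup\cV^{\GtP}\cup(\cV^s\cap\cV^H)$, and its inner
nodes are $\cV^H_0=\cV^H\setminus\cV^H_\partial$.

A pipe $e$ is identified with $[0,\ell_e]$. We write $k(\nu)$ for the set of pipes
meeting $\nu$, and set $n^e(\nu)=-1$ if $e$ starts at $\nu$ and $n^e(\nu)=1$ if it
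ends there. Each boundary node meets exactly one pipe.

\subsection{Agent's decisions and objective}

\paragraph{Decisions.}
Agent $i$ chooses $u_i=(g_i,s_i,c_i,\hat p_i)$: generation on $\cV^g$, sales on
$\cV^s$, conversion on $\cV^{\PtG}$, and pressures on $\cV^H_\partial$. If
$u=(u_1,\dots,u_N)=(u_i,u_{-i})$ has $m$ scalar components, we put
\[
U=H^1(0,T)^m\subset X=L^2(0,T)^m .
\]
The decision space of \cite{DGHKKZ} is $U$. The mass flow $\hat q_{i\nu}$ equals
$\eta_\nu c_{i\nu}$ on $\cV^{\PtG}$, $\eta_\nu g_{i\nu}$ on $\cV^{\GtP}$, and
$\eta_\nu s_{i\nu}$ on $\cV^s\cap\cV^H$. The private constraints are
\begin{gather}
0\le g_{i\nu}\le g_\nu^{\max},\quad 0\le s_{i\nu}\le s_\nu^{\max},\quad
0\le c_{i\nu}\le c_\nu^{\max},\quad 0\le \hat p_{i\nu}\le p_\nu^{\max}
\quad\text{a.e.},\label{eq:box}\\
\int_0^T\Big(\sum_{\nu\in\cV^{\PtG}}\hat q_{i\nu}
-\sum_{\nu\in\cV^H_\partial\setminus\cV^{\PtG}}\hat q_{i\nu}\Big)\D t\ge0 .
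\label{eq:net}
\end{gather}

\paragraph{Objective.}
Let $S_\nu=\sum_j s_{j\nu}$. The expected price at $\nu\in\cV^s$ is
$\bar a_\nu(t)-\bar b_\nu(t)S_\nu(t)$, and agent $i$ maximizes
\[
f_i(u)=\int_0^T\sum_{\nu\in\cV^s}s_{i\nu}(\bar a_\nu-\bar b_\nu S_\nu)\D t-K_i(u_i),
\quad
K_i(u_i)=\int_0^T\Big(\sum_{\nu\in\cV^g}\kappa_{i\nu}g_{i\nu}
+\sum_{\nu\in\cV^{\PtG}}\kappa_{i\nu}c_{i\nu}\Big)\D t .
\]

\subsection{Operational constraints}

\paragraph{Electricity network.}
Variables are taken to be zero at nodes where they are not defined. For every
agent $i$ and line $e$, power balance and transmission limits require a.e.\ that
\begin{equation}\label{eq:grid}
\sum_{\nu\in\cV^E}(s_{i\nu}+c_{i\nu}-g_{i\nu})=0,\qquad
\sum_{\nu\in\cV^E}\hat A_{e\nu}\sum_{j=1}^N(s_{j\nu}+c_{j\nu}-g_{j\nu})\le\theta_e .
\end{equation}

\paragraph{Gas network.}
On each pipe, the state $y=(p,q)$ of pressure and mass flow solves
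\begin{equation}\label{eq:pde}
y_t-\varepsilon y_{xx}+My_x+\Gamma y=0,\quad y(\cdot,0)=y_0,\qquad
M=\begin{pmatrix}0&\hat c^2/A\\ A&0\end{pmatrix},\quad
\Gamma=\begin{pmatrix}0&0\\ \gamma_2&\gamma_1\end{pmatrix}.
\end{equation}
The coefficients come from a linearization at a reference state
$(\tilde p,\tilde q)$. In terms of the physical constants of \cite{DGHKKZ},
\[
\gamma_1^e=\frac{\lambda_e\hat c^2\tilde q^e}{dA\tilde p^e},\qquad
\gamma_2^e=\frac{A\hat g\sin\alpha_e}{\hat c^2}
-\frac{\lambda_e\hat c^2(\tilde q^e)^2}{2dA(\tilde p^e)^2}.
\]
At a boundary node, $y(\nu,t)$ equals
$\hat y_\nu[u](t):=\sum_i(\hat p_{i\nu}(t),\hat q_{i\nu}(t))$. At an inner node,
for all $e,e'\in k(\nu)$,
\begin{align}
p^e(\nu)&=p^{e'}(\nu), & \sum_{e\in k(\nu)}n^e(\nu)q^e(\nu)&=0,\label{eq:cc0}\\
q_x^e(\nu)&=q_x^{e'}(\nu), & \sum_{e\in k(\nu)}n^e(\nu)p_x^e(\nu)&=0.\label{eq:cc1}
\end{align}
Finally, the state must respect the limits
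\begin{equation}\label{eq:state}
0\le p^e\le p_e^{\max},\qquad 0\le q^e\le q_e^{\max}
\qquad\text{a.e.\ in }(0,\ell_e)\times(0,T).
\end{equation}

\subsection{The overall model}

We allow one more constraint $u\in R$, where $R\subset U$ is closed and convex.
The \emph{original model} has $R=U$. If the compatibility with $y_0$ required in
\cite{DGHKKZ} is read as a constraint on the decisions, it has instead
$R=\{u\mid\hat y_\nu[u](0)=y_0(\nu)\ \forall\nu\in\cV^H_\partial\}$. Everything
below covers both readings.

The feasible set $\F$ consists of all $u\in R$ that satisfy
\eqref{eq:box}--\eqref{eq:grid} and for which the gas system has a weak solution
(Section~\ref{sec:pde}) satisfying \eqref{eq:state}. We write $\overline\F$ for
its closure in $X$. Given $\mathfrak C\subset X$ and $\delta\ge0$, a point
$u\in\mathfrak C$ is a \emph{$\delta$-equilibrium on $\mathfrak C$} if
\[
f_i(v_i,u_{-i})\le f_i(u)+\delta
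\qquad\text{for all $i$ and all $v_i$ with }(v_i,u_{-i})\in\mathfrak C .
\]
For $\delta=0$ we call it an \emph{equilibrium}. The generalized Nash equilibria
of \cite{DGHKKZ} are the equilibria on $\F$.

\section{Existence of an equilibrium}\label{sec:existence}

After fixing the setting, we prove one lemma on the constraints and one on the
objectives. The theorem follows from these, and we end with the counterexample.

\subsection{Assumptions}

Let $H=\prod_{e\in\cE^H}L^2(0,\ell_e)^2$. Let $V$ be the closed subspace of
$\prod_{e\in\cE^H}H^1(0,\ell_e)^2$ defined by \eqref{eq:cc0}, and let $V_0$ be the
closed subspace of $V$ whose elements vanish on $\cV^H_\partial$. Since $V_0$
contains all smooth functions supported inside the pipes, it is dense in $H$. Put
\[
W=\{z\in L^2(0,T;V_0)\mid z_t\in L^2(0,T;V_0^*)\}.
\]
We use two textbook facts.
\begin{itemize}
\item[(F1)] In a Hilbert space, bounded sequences have weakly convergent
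subsequences, and closed convex sets are weakly closed. Hence a continuous concave
function attains its maximum on every nonempty, bounded, closed, convex set.
\item[(F2)] $W$ is a Hilbert space that embeds continuously into $C([0,T];H)$. For
$z,\phi\in W$, the function $(z,\phi)_H$ is absolutely continuous in $t$, with
derivative $\langle z_t,\phi\rangle+\langle\phi_t,z\rangle$; see
\cite[\S25]{Wloka}.
\end{itemize}

\begin{assumption}\label{ass}
(i) The functions $\bar a_\nu,\bar b_\nu\in L^\infty(0,T)$ and the constants
$\kappa_{i\nu}$ are nonnegative.
(ii) The efficiencies $\eta_\nu$, the capacities $\theta_e$, and the upper bounds
in \eqref{eq:box} and \eqref{eq:state} are positive numbers, and
$\hat A_{e\nu}\in\mathbb R$.
(iii) We have $\varepsilon,\hat c,A>0$ and $y_0\in H$, and $\Gamma$ is measurable
and essentially bounded.
\end{assumption}

This is \cite[Assumption~3.1]{DGHKKZ}, except that we state the bound on $\Gamma$
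explicitly. That bound is also used in the proof of \cite[Lemma~3.3]{DGHKKZ}. It
holds if $\tilde p,\tilde q$ are continuous on each $[0,\ell_e]\times[0,T]$ and
$\tilde p$ has no zero there.

\subsection{A bound for solutions to the PDE}\label{sec:pde}

As in \cite{DGHKKZ}, let $w=w[u]$ be affine in $x$ on each pipe, equal to
$\hat y_\nu[u]$ at boundary nodes and to zero at inner nodes. The map
$u\mapsto w[u]$ is linear and bounded from $U$ to $H^1(0,T;V)$. A \emph{weak
solution} is a function $y=w+z$ with $z\in W$ such that $z(0)=y_0-w(0)$ and, for
a.e.\ $t$,
\begin{equation}\label{eq:weak}
\langle z_t,\phi\rangle+\varepsilon(y_x,\phi_x)_H+(w_t+My_x+\Gamma y,\phi)_H=0
\qquad\forall\phi\in V_0 .
\end{equation}
This is the homogenized problem solved in \cite[Section~3.2]{DGHKKZ}, and
\eqref{eq:cc1} are its natural node conditions.

\begin{lemma}\label{lem:closed}
Under Assumption~\ref{ass}, the set $\F$ is convex and weakly sequentially closed
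in $U$.
\end{lemma}

\begin{proof}
Let $\mathcal Z\subset U\times W$ be the set of pairs $(u,z)$ such that $u\in R$
satisfies \eqref{eq:box}--\eqref{eq:grid} and $y=w[u]+z$ is a weak solution
satisfying \eqref{eq:state}. Each of these conditions asks a continuous affine
function of $(u,z)$ to lie in a closed convex set. So $\mathcal Z$ is closed and
convex, and its projection $\F$ is convex.

Let $(u,z)\in\mathcal Z$ with $\|u\|_U\le r$. Write $\|\cdot\|$ for the norm of
$L^2(0,T;H)$, and $C$ for constants depending only on $r$ and the data. Then $w$
is bounded in $H^1(0,T;V)$. By \eqref{eq:state} we have $\|y\|\le C$, and hence
$\|z\|\le C$. Taking $\phi=z(t)$ in \eqref{eq:weak}, integrating in time, and
using (F2) gives
\[
\varepsilon\|z_x\|^2\le\tfrac12\|y_0-w(0)\|_H^2+\varepsilon\|w_x\|\|z_x\|
+\|w_t+Mw_x+Mz_x+\Gamma y\|\,\|z\|\le C(1+\|z_x\|).
\]
Thus $\|z_x\|\le C$. Now \eqref{eq:weak} bounds $z_t$ in $L^2(0,T;V_0^*)$, so
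$\|z\|_W\le C$.

If $u^n\in\F$ and $u^n\rightharpoonup u$ in $U$, then $(u^n)$ is bounded, and so
are corresponding pairs $(u^n,z^n)\in\mathcal Z$. By (F1), a subsequence converges
weakly to some $(u,z)\in\mathcal Z$. Hence $u\in\F$.
\end{proof}

\begin{remark}
In \cite{DGHKKZ}, the limits \eqref{eq:state} are imposed on the value of a
solution operator. This gives the same set $\F$, because there is at most one weak
solution. Indeed, the difference $h\in W$ of two solutions has $h(0)=0$ and, by
Young's inequality,
$\frac12\frac{\mathrm d}{\mathrm dt}\|h\|_H^2
=-\varepsilon\|h_x\|_H^2-(Mh_x+\Gamma h,h)_H\le C\|h\|_H^2$. So $h=0$.
\end{remark}

\subsection{Proof of existence of equilibria}

Define $P\colon X\to\mathbb R$ by
\[
P(u)=\int_0^T\sum_{\nu\in\cV^s}\Big[\bar a_\nu S_\nu
-\frac{\bar b_\nu}{2}\Big(S_\nu^2+\sum_{j=1}^Ns_{j\nu}^2\Big)\Big]\D t
-\sum_{j=1}^NK_j(u_j).
\]

\begin{lemma}\label{lem:potential}
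Under Assumption~\ref{ass}, $P$ is continuous and concave on $X$, and
\begin{equation}\label{eq:potential}
f_i(v_i,u_{-i})-f_i(u)=P(v_i,u_{-i})-P(u)
\qquad\text{for all $i$, $u$, and $v_i$.}
\end{equation}
\end{lemma}

\begin{proof}
The coefficients are bounded and $\bar b_\nu\ge0$, so $P$ is a continuous linear
form minus a continuous nonnegative quadratic form. Fix $i$ and $\nu$, drop the
index $\nu$, and put $\sigma=\sum_{j\ne i}s_j$. Since
$\frac12(S^2+s_i^2)=s_iS+\frac12\sigma^2$, the bracket in $P$ equals
\[
s_i(\bar a-\bar bS)+\bar a\sigma
-\frac{\bar b}{2}\Big(\sigma^2+\sum_{j\ne i}s_j^2\Big).
\]
Therefore $P-f_i$ does not depend on $u_i$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $\F\neq\emptyset$.
\begin{itemize}
\item[(i)] There is an equilibrium $\bar u$ on $\overline\F$. It is the limit in
$X$ of $\delta_n$-equilibria on $\F$, where $\delta_n\to0$.
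\item[(ii)] If $\F$ is bounded in $U$, then $\bar u\in\F$, and $\bar u$ is an
equilibrium on $\F$.
\end{itemize}
\end{theorem}

\begin{proof}
The set $\overline\F$ is nonempty and closed in $X$. It is convex by
Lemma~\ref{lem:closed} and bounded by \eqref{eq:box}. By (F1), $P$ attains its
maximum over $\overline\F$ at some $\bar u$. By \eqref{eq:potential}, $\bar u$ is
an equilibrium on $\overline\F$. Choose $u^n\in\F$ with $u^n\to\bar u$ in $X$.
Then $\delta_n:=P(\bar u)-P(u^n)\to0$, and \eqref{eq:potential} shows that $u^n$
is a $\delta_n$-equilibrium on $\F$. This proves (i).

If $\F$ is bounded in $U$, a subsequence of $(u^n)$ converges weakly in $U$,
necessarily to $\bar u$. Lemma~\ref{lem:closed} gives $\bar u\in\F$. Since
$\F\subset\overline\F$, this proves (ii).
\end{proof}

\begin{remark}
Weakly compact sets are bounded. So (ii) gives, for this model, the conditional
statement \cite[Theorem~3.6]{DGHKKZ}, with no hypothesis on the Nikaido--Isoda
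function. By \eqref{eq:box}, the set $\F$ is bounded in $U$ as soon as $R$ imposes
ramping limits $\|\dot u\|_{X}\le r$ or $\|\dot u\|_{L^\infty}\le r$.

The point $\bar u$ is also a variational equilibrium. For $v\in\overline\F$,
identity \eqref{eq:potential}, concavity, and first-order optimality give
\[
\sum_{i=1}^N\big(f_i(v_i,\bar u_{-i})-f_i(\bar u)\big)
\le\sum_{i=1}^N\partial_{u_i}P(\bar u)(v_i-\bar u_i)
=P'(\bar u)(v-\bar u)\le0 .
\]
\end{remark}

\subsection{A feasible instance without an equilibrium}

The boundedness hypothesis in Theorem~\ref{thm:main}(ii) cannot be dropped.

\begin{proposition}\label{prop:counter}
For every $N\ge1$, there is an instance of the original model that satisfies both
Assumption~\ref{ass} and \cite[Assumption~3.1]{DGHKKZ}, has $\F\ne\emptyset$, and
has no equilibrium on $\F$.
\end{proposition}

\begin{proof}
Take a renewable plant $1$, an electricity sale node $2$, a power-to-gas station
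$3$, and a hydrogen sale node $4$. The power lines are $(1,2)$ and $(1,3)$, and
the only pipe is $(3,4)$. Let $T=1$, $y_0=0$, and $\tilde p=\tilde q=1$. Set
$g_1^{\max}=2$, and set all other upper bounds in \eqref{eq:box} and
\eqref{eq:state}, the efficiencies, and the physical constants equal to $1$.
Choose $\theta_e$ so large that the transmission limits follow from
\eqref{eq:box}. Let all costs be zero, and let
\[
\bar a_2(t)=\sqrt t,\qquad \bar b_2=\bar a_4=\bar b_4=1 .
\]
The assumptions hold, and $u=0$ is feasible with state $y=0$.

Suppose that $u$ is an equilibrium on $\F$. Fix $i$ and put
$\sigma=\sum_{j\ne i}s_{j2}$. For any $\zeta\in H^1(0,1)$ with $0\le\zeta\le1$,
agent $i$ may replace $(s_{i2},g_{i1})$ by $(\zeta,\zeta+c_{i3})$. This preserves
\eqref{eq:box} and \eqref{eq:grid}, and it changes no boundary value of the gas
network, so it is feasible. Hence $s_{i2}$ maximizes
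\[
\zeta\mapsto\int_0^1\zeta\,(\sqrt t-\sigma-\zeta)\D t
\]
over all such $\zeta$. By mollification, these functions are $L^2$-dense among the
measurable functions with values in $[0,1]$. So $s_{i2}$ is also a maximizer in
this larger class, and must agree a.e.\ with the unique pointwise maximizer:
\[
s_{i2}=\tfrac12(\sqrt t-\sigma)^+,\qquad\text{which implies}\qquad
s_{i2}=(\sqrt t-S_2)^+ .
\]
Summing over $i$ gives $S_2=N(\sqrt t-S_2)^+$, so $S_2=\frac{N}{N+1}\sqrt t$. But
$\sqrt t\notin H^1(0,1)$, which contradicts $u\in U$.
\end{proof}

\begin{remark}
The failure of \cite[Lemma~3.4]{DGHKKZ} can be seen directly in this instance. The
decisions with $s_{12}=g_{11}=\sin^2(nt)$ and all other components zero are
feasible and unbounded in $U$. Smoothness of the data alone does not restore
existence either. With $\bar a_2(t)=t$, $\bar b_2=0$, and $\kappa_{i1}=\frac12$,
the same deviations force $s_{i2}$ to be the indicator function of $(\frac12,1)$.
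\end{remark}

\section{Conclusion}\label{sec:conclusion}

For feasible instances with bounded coefficients, we obtained an equilibrium on
the $L^2$ closure of the feasible set by maximizing one concave quadratic
function. It is an equilibrium of the $H^1$ game if the feasible set is bounded in
$H^1$, for instance under ramping limits. With pointwise bounds alone, the $H^1$
game may have no equilibrium. Our argument depends on affine demand and linear gas
dynamics. It remains to find conditions on the data under which the original
model, without ramping limits, has an equilibrium in $H^1$.

\appendix
\section{The gas state for square-integrable decisions}

Theorem~\ref{thm:main} does not depend on this appendix. We show that passing to
$\overline\F$ preserves the physical constraints, with the PDE understood in the
usual very weak sense.

A \emph{test function} is a function $\phi=(\phi^p,\phi^q)$ of class $C^2$ on each
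$[0,\ell_e]\times[0,T]$ that vanishes at $t=T$ and on $\cV^H_\partial$ and
satisfies \eqref{eq:cc0}--\eqref{eq:cc1}. We call $y\in L^2(0,T;H)$ a \emph{very
weak solution} for $u\in X$ if, for all test functions,
\begin{multline}\label{eq:vw}
\int_0^T\big(y,-\phi_t-\varepsilon\phi_{xx}-M^\top\phi_x+\Gamma^\top\phi\big)_H\D t\\
+\varepsilon\sum_{\nu\in\cV^H_\partial}\sum_{e\in k(\nu)}n^e(\nu)
\int_0^T\hat y_\nu[u]\cdot\phi^e_x(\nu,t)\D t=(y_0,\phi(0))_H .
\end{multline}
Let $\F'$ be the set of $u\in X$ that satisfy \eqref{eq:box}--\eqref{eq:grid} and
have a very weak solution satisfying \eqref{eq:state}. The constraint $u\in R$ is
not imposed in $\F'$.

\begin{proposition}
Under Assumption~\ref{ass}, we have $\overline\F\subset\F'$. If
$\F'\neq\emptyset$, there is also an equilibrium on $\F'$.
\end{proposition}

\begin{proof}
Let $y$ be a weak solution for $u\in\F$. Insert a test function into
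\eqref{eq:weak}, and integrate by parts in $t$, using (F2), and in $x$. A node
$\nu$ contributes
\[
\sum_{e\in k(\nu)}n^e(\nu)\Big(\varepsilon p^e\phi_x^{e,p}
+\varepsilon q^e\phi_x^{e,q}+\frac{\hat c^2}{A}q^e\phi^{e,p}
+Ap^e\phi^{e,q}\Big)(\nu,t).
\]
At an inner node, \eqref{eq:cc0}--\eqref{eq:cc1} show that in each of the four
products one factor is independent of $e$, while the signed sum of the other is
zero. At a boundary node, $\phi=0$ and $y=\hat y_\nu[u]$. This gives
\eqref{eq:vw}, so $\F\subset\F'$.

Equation \eqref{eq:vw} is continuous and affine in
$(u,y)\in X\times L^2(0,T;H)$. Hence the pairs satisfying
\eqref{eq:box}--\eqref{eq:grid}, \eqref{eq:state}, and \eqref{eq:vw} form a
bounded, closed, convex set. By (F1), its projection $\F'$ is bounded, closed, and
convex in $X$. Thus $\overline\F\subset\F'$. If $\F'\ne\emptyset$, then $P$ has a
maximizer on $\F'$, which is an equilibrium by \eqref{eq:potential}.
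\end{proof}

\end{document}
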